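# A Short Proof That Heavy Biclusters of Bounded Gene Degree Can Be Found Efficiently

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tanay, Sharan and Shamir (2002) reduced biclustering to finding heavy subgraphs of a bipartite graph with $n$ genes, each of degree at most $d$. Their algorithm rests on an iterated covering argument. We give two direct arguments that need no cover. For weights $\pm1$ and fixed $d$, a count of common neighbors finds a heaviest subgraph in linear time. For positive edge weights and negative non-edge weights of maximum ratio $r$, two inequalities show that a binary search tree lists all non-redundant condition sets, and ranks their optimal subgraphs, in $O(rdn(n4^d)^{r+1})$ arithmetic steps. This recovers the published bound for weights $\pm1$ for every $d$. It also recovers the published bound for the $k$ heaviest subgraphs, counted one per condition set, whenever $rd\ge8$. The latter bound is false for some smaller values of $rd$.

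## INTRODUCTION

A bicluster is a group of genes that respond together in a group of conditions. In the SAMBA model of Tanay *et al.* (2002), responses are the edges of a bipartite graph. Edges are rewarded and non-edges are penalized, and the significant biclusters are the subgraphs of large total weight. With no bound on the degrees, the optimum is hard even to approximate, unless RP = NP (Tan, 2007).

The main algorithmic result of Tanay *et al.* concerns $n$ genes of degree at most $d$, and has two forms. Their Theorem 6 finds a heaviest subgraph for weights $\pm1$ in time

$$O\big((n2^d)^{\log_2(2d)}\big). \tag{1}$$

Their Theorem 8 allows weights of maximum ratio $r$, and finds the $k$ heaviest non-redundant subgraphs in time

$$O\big((n2^d)^{L}\log k\big),\qquad L=\log_{(r+1)/r}(rd). \tag{2}$$

Their proof starts from a lower bound on the degrees inside a solution. It deduces that every subset of the solution's conditions has a large intersection with some gene's neighborhood. It iterates this fact to cover the conditions by logarithmically many such intersections, and then enumerates the possible covers.

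In this paper we keep only the first step, which we reprove in two lines. For weights $\pm1$ we observe that any two conditions of a solution share neighbors in proportion to their combined contribution. This confines the solution to a pool of $4d^2$ conditions. Under the original assumption that $d$ is a constant, this one paragraph already improves (1) to $O(n)$. For general weights we accept or reject the conditions one by one, guided by a potential function. One inequality shows that no solution is lost, and another shows that few branches survive.

Together these arguments give (1) for all $d$ and (2) for $rd\ge8$, with absolute implied constants. For $rd<8$ we obtain $O(n^{r+2})$ time and do not claim (2), which has counterexamples in that range.

The second argument has several predecessors. The degree bound says that a solution has a fractional cover of size $r+1$. Friedgut and Kahn (1998) used fractional covers and entropy to count copies of a fixed hypergraph. For constant $d$ and $r$, their method also yields $O(n^{r+1})$ candidate sets. Marx (2008) turned this method into a search algorithm for a string problem with a similar half-covering property, treating one hypergraph pattern at a time. Capelli *et al.* (2024) used binary branching, and upper estimates on the number of solutions below a node, for database joins. Our reweighting is inspired by the multiplicative updates for "specialists" of Freund *et al.* (1997). Our potential treats all patterns at once, and no result from these works is needed below.

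We first fix the model, and then treat unit weights and general weights in turn. We close by deriving (1) and (2) and giving two examples that mark their limits.

## THE GRAPH MODEL

Let $G=(U,V,E)$ be a bipartite graph with condition set $U$ and gene set $V$, where $n=|V|\ge2$ and $E\neq\emptyset$. Write $N(x)$ for the neighborhood of $x$, and assume $|N(v)|\le d$ for every gene $v$. The weight $w(u,v)$ is positive on edges and negative on non-edges. Let $r$ be the largest ratio between absolute values of weights. After scaling, $1\le|w(u,v)|\le r$.

A *subgraph* is a pair $(A,B)$ of nonempty sets $A\subseteq U$ and $B\subseteq V$, with weight $w(A,B)=\sum_{u\in A,v\in B}w(u,v)$. It is *non-redundant* if deleting a vertex never increases its weight. Equivalently, each vertex has nonnegative total weight to the opposite side. Isolated conditions occur in no such subgraph, so we assume there are none.

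If a vertex of a non-redundant subgraph $(A,B)$ has $x$ neighbors and $y$ non-neighbors on the opposite side, then $rx\ge y$. Put $\rho=r+1$, so that $x\ge(x+y)/\rho$. Applying this to a gene and to a condition gives

$$|A|\le\rho d,\qquad |N(u)\cap B|\ge|B|/\rho\quad\text{for all }u\in A. \tag{3}$$

This observation is due to Tanay *et al.*

For a condition set $A$, an optimal gene set is $B(A)=\{v: w(A,\{v\})>0\}$. We call the subgraph $(A,B(A))$ *closed*. Some heaviest subgraph is closed, and every heaviest subgraph is non-redundant. It therefore suffices to search over condition sets.

**PROBLEM 1.** *Given $G$, $w$ and $k$, find the $k$ heaviest closed non-redundant subgraphs, or all of them if there are fewer than $k$.*

This is the task performed by the algorithm of Tanay *et al.*, which ranks condition sets. Their bound (2) cannot refer to arbitrary gene subsets: a single condition adjacent to all genes already gives $2^n-1$ non-redundant subgraphs.

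We assume that $G$ is given by adjacency lists, together with $d$ and $r$. Weight lookups and real arithmetic, including powers, have unit cost. In (2) we read $\log k$ as at least 1.

## COMBINATORIAL SEARCH

### Unit Weights

**THEOREM 1.** *For weights $\pm1$ and fixed $d$, a heaviest subgraph can be found in $O(n)$ time.*

**Proof:** Let $(A,B)$ be a heaviest subgraph, and let $\Delta$ be the largest degree of a condition. A condition of that degree, taken with its neighbors, shows that $w(A,B)\ge\Delta$. Since $|A|\le2d$, some $a\in A$ has $w(\{a\},B)\ge\Delta/(2d)$. The sum $w(a,v)+w(u,v)$ equals 2 if $v$ is adjacent to both $a$ and $u$, and is at most 0 otherwise. Hence every $u\in A$ satisfies

$$2\,|N(a)\cap N(u)|\ \ge\ w(\{a\},B)+w(\{u\},B)\ \ge\ \Delta/(2d).$$

Thus $A$ lies in the pool $P_a=\{u:|N(a)\cap N(u)|\ge\Delta/(4d)\}$. As $\sum_u|N(a)\cap N(u)|\le d\Delta$, the pool has at most $4d^2$ members. It suffices to try every subset of every pool.

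Computing $P_a$ takes $O(|N(a)|)$ time. If $P_a$ is nonempty then $\Delta\le4d|N(a)|$, so only $O(|N(a)|)$ genes have a neighbor in $P_a$. No other gene matters when scoring its subsets. The total time is $O(|E|)=O(n)$. ■

### General Weights

We now decide the conditions $u_1,u_2,\dots$ in order. We keep the set $X$ of accepted conditions, and a label $\lambda_u\ge1$ for every condition $u$. Initially $X$ is empty and all labels are 4. Define

$$Z=\sum_{v\in V}\ \prod_{u\in N(v)}\lambda_u,\qquad\qquad \Phi=\frac{Z^\rho}{\prod_{u\in X}\lambda_u}.$$

As a function of a single label, $Z$ has the form $s+(\lambda_u-1)b$, where $s,b>0$ depend only on the other labels. The algorithm is the call Search$(1,\emptyset)$ of Figure 1.

```
Search(i, X):
  If Φ < 1 or |X| > ρd then return
  If i > |U| then output X and return
  u ← u_i;  write Z = s + (λ_u − 1)b
  λ_u ← 1;         Search(i+1, X)          (reject u)
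  λ_u ← ⌈s/(ρb)⌉;  Search(i+1, X ∪ {u})    (accept u)
  λ_u ← 4
```

**Fig. 1.** Listing the candidate condition sets.

**LEMMA 2.** *The search outputs $A$ for every non-redundant subgraph $(A,B)$. At each depth, at most $K=(n4^d)^\rho$ calls pass the first test.*

**Proof:** Follow the branch that accepts exactly the members of $A$, so that $X\subseteq A$ throughout. The sum $Z$ is at least each of its terms, and all labels are at least 1. By (3),

$$Z^{|B|}\ \ge\ \prod_{v\in B}\ \prod_{u\in N(v)}\lambda_u\ \ge\ \prod_{u\in X}\lambda_u^{|B|/\rho}.$$

Hence $\Phi\ge1$. Also $|X|\le|A|\le\rho d$, so this branch is never cut.

Next consider a call that branches on $u$. It has $Z=s+3b$. Rejecting $u$ gives $Z=s$. Accepting $u$ gives $Z\le s+s/\rho$, and multiplies the denominator of $\Phi$ by at least $s/(\rho b)$. By $(1+1/\rho)^\rho<3$ and Bernoulli's inequality,

$$s^\rho+\frac{(s+s/\rho)^\rho}{s/(\rho b)}\ \le\ s^\rho\Big(1+\frac{3\rho b}{s}\Big)\ \le\ (s+3b)^\rho.$$

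So the values of $\Phi$ at the two children sum to at most its value at the parent. The root has $\Phi\le K$, and every call that passes the test has $\Phi\ge1$. ■

**THEOREM 3.** *For gene degrees at most $d$ and maximum weight ratio $r$, all closed non-redundant subgraphs can be listed in order of weight in $O(rdn(n4^d)^{r+1})$ time. This solves Problem 1 for every $k$.*

**Proof:** Store the $n$ terms of $Z$, their sum, and the denominator of $\Phi$. Branching on $u$ then takes $O(|N(u)|)$ time, so the search takes $O(K|E|)=O(Kdn)$ time. For each of the at most $K$ outputs $X$, compute $B(X)$, weigh the resulting subgraph and test it for non-redundancy, discarding it if a side is empty. This takes $O(\rho dn)$ time per output. Sorting fits within the same bound, since $\log K=O(\rho dn)$. ■

## COMPARISON WITH THE PUBLISHED BOUNDS

**COROLLARY 4.** *If $rd\ge8$, Problem 1 can be solved within bound (2). For weights $\pm1$ and every $d\ge1$, a heaviest subgraph can be found within bound (1). Both implied constants are absolute.*

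**Proof:** The function $(1+1/r)^{r+2}$ is decreasing and equals 8 at $r=1$. Therefore $L\ge(r+2)\log_8(rd)$.

If $8\le rd<64$, then $r$ and $d$ are bounded, and Theorem 3 takes $O(n^{r+2})=O(n^L)$ time. If $rd\ge64$, then $L\ge2(r+2)$, and

$$(n2^d)^L\ \ge\ n^{r+2}(n4^d)^{r+2}\ \ge\ rdn\,(n4^d)^{r+1}.$$

This proves (2). For weights $\pm1$ we have $L=\log_2d$, so (1) follows for $d\ge8$. For $d<8$ it follows from Theorem 1. ■

Tanay *et al.* obtain their running times by counting candidate sets, whereas ours include the cost of scoring them. If only candidates are counted, we match (2) for all $rd\ge4$, since $(1+1/r)^{r+1}\le4$ gives $L\ge r+1$ in that range.

### Disjoint Stars

Some restriction on $rd$ is necessary. Give each gene $d$ conditions of its own, with weight $r$ on edges and $-1$ on non-edges. Any $\lfloor r\rfloor+1$ of these stars form a non-redundant subgraph, which is closed when $r$ is not an integer.

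For $r=1.1$ and $d=3$ this gives $k=\binom n2$ subgraphs to report, while $L<1.85$. Hence (2) fails for these parameters. For integer $r$, the same example shows that the exponent $r+1$ in Lemma 2 is optimal.

### Graphs Without Small Covers

Enumerating covers by $L$ sets cannot prove (2), even for large $d$. Let $U$ and $V$ be copies of the nonzero vectors of $\mathbb F_2^j$, where $j\ge2$. Join $u$ to $v$ when $u\cdot v=1$, and use weights $\pm1$. Then $d=2^{j-1}$ and $L=j-1$.

Every vertex has one more neighbor than non-neighbors, so the whole graph is closed and non-redundant. Yet any $j-1$ genes are orthogonal to a common nonzero vector, so their neighborhoods do not cover $U$.

## DISCUSSION

The covering argument extracts a few representative genes from a solution, one at a time, and pays a factor of $n$ for each. Both proofs above use all the genes of the solution at once, in a sum for Theorem 1 and in a product for Lemma 2. This removes the lemma on subsets, the iteration and the logarithmic count of its steps. It also makes the exponent of $n$ independent of $d$.

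Our bounds remain exponential in $d$, and we make no claim that they compete with the SAMBA heuristic on expression data. We have not treated the signed variant of the problem.
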